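\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathscr{F}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Mixed Hegselmann-Krause dynamics]{Mixed Hegselmann-Krause Dynamics: Worst-Case Time to Fine Precision on Changing Social Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the nondeterministic mixed Hegselmann-Krause (HK) model, $n$ agents with opinions in $\R^d$ and random degrees of stubbornness move toward the average opinion of their social neighbors within a confidence threshold $\epsilon$. A theorem of Li states that, if the stubbornness of updating agents stays away from 1, then almost surely all interacting components have diameter at most $\delta$ at some time. We take the stubbornness independent and identically distributed in time, let the social graph depend arbitrarily on the past, and require only that each agent updates with positive probability (for pair interaction, in each pair that can be selected). For fixed $n$ and a fixed law, we prove that the expected total number of times with a component of diameter above $\delta$ is $O(\log^{n-1}(\epsilon/\delta))$. For group interaction we find the exact worst-case order as $\delta\to0$ for every such law; all exponents in $[n-2,n-1]$ occur. For the asynchronous and synchronous HK models and a class of mixed models we also find the leading coefficient, up to a factor independent of $n$. In the asynchronous model the worst-case expected time, as $\delta\to0$ with $n$ fixed, is $n\prod_{k=2}^n\log_k(\epsilon/\delta)$ up to an absolute factor.
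\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model \cite{HK}, an agent replaces its opinion by the average of the opinions within a confidence threshold $\epsilon>0$ of its own. In the mixed model \cite{mHK}, it keeps a fraction of its old opinion, called its degree of stubbornness. Li \cite{mHK2} studied this model with random stubbornness and a social relationship that changes over time, and stated that interacting agents come within any distance $\delta>0$ of one another in finite time. We ask how long a changing social relationship can delay this. We first describe the model. The set of agents is $[n]=\{1,\ldots,n\}$ with $n\geq2$. At time $t$, agent $i$ has opinion $x_i(t)\in\R^d$ and degree of stubbornness $\alpha_i(t)\in[0,1]$. We write $\lambda_i(t)=1-\alpha_i(t)$.

\begin{definition}
The \emph{social graph} $G(t)$ is a simple undirected graph on $[n]$. The \emph{opinion graph} $\mathscr{G}(t)$ joins distinct $i$ and $j$ when $\norm{x_i(t)-x_j(t)}\leq\epsilon$. The \emph{social graph for update} is $\tilde G(t)=G(t)$ under \emph{group interaction}, and $\tilde G(t)=G(t)\cap U_t$ under \emph{pair interaction}, where $U_t$ is a random matching on $[n]$. The \emph{profile} is $\tilde G(t)\cap\mathscr{G}(t)$.
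\end{definition}

\begin{definition}
A component is \emph{$\delta$-trivial} if its opinions have diameter at most $\delta$. Let $\tau_\delta$ be the first time at which all components of the profile are $\delta$-trivial, and let $\nu_\delta$ be the total number of times at which some component is not. Thus $\tau_\delta\leq\nu_\delta$.
\end{definition}

With $\mathscr{N}_i(t)$ consisting of $i$ and its neighbors in the profile, the update rule is
\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|\mathscr{N}_i(t)|}\sum_{j\in\mathscr{N}_i(t)}x_j(t).
\end{equation}
Throughout, $(\F_t)_{t\geq0}$ is a filtration such that
\begin{itemize}
\item $x(0)$ is $\F_0$-measurable and $G(t)$ is $\F_t$-measurable;
\item the vector $\alpha(t)$, together with $U_t$ under pair interaction, is $\F_{t+1}$-measurable, is independent of $\F_t$, and has a law that does not depend on $t$.
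\end{itemize}
Different agents may be dependent, and we drop $t$ when only the law matters. The social graph may be chosen by an adversary who knows the past but not the coming update. This restriction is not spelled out in \cite{mHK2}, but it cannot simply be dropped: if one of three agents updates at each step and $G(t)$ always consists of the edge between the other two, nobody moves.

Let $\chi_{ij}=1$ under group interaction, and let $\chi_{ij}$ be the indicator of $\{i,j\}\in U_0$ under pair interaction. Call $\{i,j\}$ \emph{selectable} if $P(\chi_{ij}=1)>0$, assume that some pair is selectable, and put
$$a=\min\{\E[\chi_{ij}\lambda_i(0)]:\ i\neq j,\ \{i,j\}\hbox{ selectable}\}.$$
Under group interaction, $a>0$ says that each agent updates with positive probability, which is a standing assumption in \cite{mHK2}. We use the following names for any social graphs:
\begin{itemize}
\item the \emph{synchronous HK model} is group interaction with all $\alpha_i=0$;
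\item the \emph{asynchronous HK model} is group interaction with $\alpha_i=0$ for one uniformly chosen agent and $\alpha_i=1$ for the others;
\item the \emph{Deffuant model} with rate $\mu\in(0,1/2]$ is pair interaction in which $U_t$ is one random pair, whose members have stubbornness $1-2\mu$.
\end{itemize}

The main theorem of \cite{mHK2} states that $\tau_\delta<\infty$ almost surely if
\begin{equation}\label{gapassumption}
\limsup_{t\to\infty}\,\sup\{\alpha_i(t):\alpha_i(t)<1\}<1\quad\hbox{almost surely}.
\end{equation}
It gives no rate, and \eqref{gapassumption} excludes, for instance, uniformly distributed stubbornness. Polynomial bounds are known when the social graph is restricted. For the asynchronous model, Etesami and Ba\c{s}ar \cite{EB} bound the expected time by $O(n^9(\epsilon/\delta)^2)$ on the complete graph. Berenbrink et al.\ \cite{BHK} bound the expected time until all profile edges have length at most $\delta$ by $O(n|E|^2(\epsilon/\delta)^2)$ on a fixed graph with edge set $E$. For the synchronous model, Bhattacharyya and Shiragur \cite{BS} bound the number of times with a profile edge longer than $\delta$ by $O(n^5(\epsilon/\delta)^2)$, provided that interacting agents stay socially connected while they remain within distance $\epsilon$.

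For unrestricted social graphs, two earlier results are closest to ours. Touri and Langbort \cite{TL} prove almost sure convergence of adapted averaging processes that are balanced in conditional expectation and have self-weights bounded below. Their theorem applies to \eqref{model} when $a>0$, so convergence without \eqref{gapassumption} is due to them; they leave the rate open. Chazelle \cite{C11,C18} treats scalar averaging systems in which influence is reciprocal, or cut-balanced, at every step and all nonzero weights are at least $\rho$; see also \cite{CK}. For opinions in $[0,1]$ and small $\delta$, he bounds the number of times with an edge longer than $\delta$ by $O(\frac1{\rho n}\log\frac1\delta)^{n-1}$, and he gives a lower bound of the same form for that class when $\rho\leq1/3$. This yields $O(\log\frac1\delta)^{n-1}$ for the synchronous HK model. It does not cover the asynchronous model, where influence is one-sided at every step, or stubbornness arbitrarily close to 1.

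\section{Main results}
Our first result replaces finiteness of $\tau_\delta$ by a polylogarithmic bound on the larger quantity $\nu_\delta$. It does not need \eqref{gapassumption}, and it is uniform in the dimension, the initial opinions and the social graphs. Logarithms are natural unless a base is shown.

\begin{theorem}\label{Thm:upper}
Assume $a>0$, under either interaction. For $0<\delta\leq\epsilon$,
$$\E\tau_\delta\leq\E\nu_\delta\leq B:=2n\bigg(\frac{6\,(n+\log(n\epsilon/\delta))}{a}\bigg)^{n-1},$$
and $P(\nu_\delta\geq j\lceil2B\rceil)\leq2^{-j}$ for all integers $j\geq1$.
\end{theorem}

Under pair interaction, \cite{mHK2} also allows $a=0$, as long as one member of each selected pair has stubbornness below 1. Then $\nu_\delta$ can be infinite. For example, let $\delta<\epsilon/2$, and match an agent of stubbornness 0 in $[0,\epsilon]$ at random with one of two motionless agents at $0$ and $\epsilon$. We check after the proof of Theorem~\ref{Thm:upper} that $\tau_\delta$ is nevertheless finite in that setting, again without \eqref{gapassumption}.

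Under group interaction we can match the upper bound. Fix $n$, $d$ and the law of $\alpha$. Let $\tau^*_\delta$ and $\nu^*_\delta$ be the suprema of $\E\tau_\delta$ and $\E\nu_\delta$ over all initial opinions and all social graphs as above. Put
$$L=\log\frac\epsilon\delta,\qquad X_{ij}=\log\frac2{\alpha_i+\alpha_j}\in[0,\infty],\qquad m(u)=\min_{i\neq j}\E\min\{X_{ij},u\}\quad(0<u\leq\infty).$$

\begin{theorem}\label{Thm:order}
Assume group interaction and $a>0$. There are constants $c,C>0$, depending only on $n$ and the law of $\alpha$, such that for all sufficiently large $L$,
$$c\,\frac{L^{n-1}}{m(L)}\leq\tau^*_\delta\leq\nu^*_\delta\leq C\,\frac{L^{n-1}}{m(L)}.$$
\end{theorem}

The order is therefore $L^{n-1}$ exactly when some $X_{ij}$ is integrable, and $L^{n-2}$ exactly when $P(\alpha_i=\alpha_j=0)>0$ for all $i\neq j$. Every exponent in between occurs. Indeed, if all $\alpha_i$ equal $e^{-X}$, where $P(X>u)=u^{-\beta}$ for $u\geq1$ and $0<\beta<1$, the order is $L^{n-2+\beta}$.

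Next we determine how the leading coefficient depends on the number of agents.

\begin{theorem}\label{Thm:sharp}
Assume group interaction and one of the following.
\begin{itemize}
\item[(i)] The model is the asynchronous HK model, and
$$f(L)=\frac n2\prod_{k=2}^n\frac L{\log k}.$$
\item[(ii)] The model is the synchronous HK model, and
$$f(L)=\frac1{(n-2)!}\Big(\frac L{\log2}\Big)^{n-2}.$$
\item[(iii)] The $\alpha_i$ have a common law on $[0,1)$, $m(\infty)<\infty$, and
$$f(L)=\frac{L^{n-1}}{(n-1)!\;m(\infty)\,r^{n-2}},\qquad\hbox{where } r=\E\log\frac2{1+\alpha_1}.$$
\end{itemize}
Then for all $n\geq2$ and $d\geq1$,
$$e^{-9}\leq\liminf_{\delta\to0}\frac{\tau^*_\delta}{f(L)}\leq\limsup_{\delta\to0}\frac{\nu^*_\delta}{f(L)}\leq\begin{cases}1&\hbox{in cases (i) and (iii)},\\ 300&\hbox{in case (ii)}.\end{cases}$$
\end{theorem}

For the synchronous model, this lowers the exponent in the bound of \cite{C18} by one and gains a factorial in the coefficient. Independent uniform stubbornness falls under (iii), with $r=1-\log2$ and $m(\infty)=\frac32-\log2$. The numerical constants are not optimized. Theorems \ref{Thm:order} and \ref{Thm:sharp} concern $\delta\to0$ with $n$ fixed, and their lower bounds use social graphs that depend on the past.

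\section{The mixed model}
The upper bound in Theorems \ref{Thm:upper} and \ref{Thm:order} comes from a supermartingale built on the sorted opinions. For Theorem~\ref{Thm:sharp} we show that, to leading order, time is spent only while all agents but one form a tight cluster. The remaining agent can spread that cluster out again, but each use of it reduces the diameter, and we compute the cheapest rate at which it can be used. We do not use the function $\sum_{i,j}\norm{x_i-x_j}^2\wedge\epsilon^2$ of \cite{mHK2}, which need not be monotone on an incomplete social graph. It increases when the fourth of the opinions $0,0,0,\epsilon/2,\epsilon$ moves to its average with the fifth.

\begin{definition}
A \emph{free system} on a set $I\subset[n]$ follows \eqref{model} with $G(t)\cap\mathscr{G}(t)$ replaced by an arbitrary $\F_t$-measurable graph $H(t)$ on $I$ whose edges are selectable. Let $D(t)$ be the diameter of its opinions and $\ell(t)$ the largest diameter of the opinions in a component of $H(t)$. A time is \emph{active} if $\ell(t)>1$. Let $V_k(u)$ be the least almost sure bound on the expected number of active times given $\F_0$, over all free systems with $|I|=k$ and $D(0)\leq e^u$.
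\end{definition}

A free system satisfies $x(t+1)=W(t)x(t)$ with $W(t)$ row stochastic and $W_{ii}(t)\geq1/n$, so its convex hull never grows. Restarted at a stopping time, it is again a free system. The quantity $V_k(u)$ is nondecreasing in $k$ and $u$, and $V_1=0$. We assume $a>0$ in all lemmas. Unspecified constants may depend on $n$ and on the law, but not on the opinions or the graphs.

\begin{lemma}\label{L:reduce}
$\E[\nu_\delta\mid\F_0]\leq V_n(\log(n\epsilon/\delta))$.
\end{lemma}

\begin{proof}
Start from singletons, and merge two classes whenever the convex hulls of their initial opinions are within distance $\epsilon$. By induction, a class of $k$ agents has diameter at most $(k-1)\epsilon$. The final classes never interact, since their hulls do not grow. Translate each class so that one of its agents starts at the origin. With the graphs kept as in the original process, this changes neither the matrices $W(t)$ nor the distances within components, and the initial diameter becomes at most $n\epsilon$. Take for $H(t)$ the selectable edges of the original $G(t)\cap\mathscr{G}(t)$, which include those of the profile, and divide all opinions by $\delta$.
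\end{proof}

For $0<s\leq1$ put
$$\rho=\frac an,\qquad A=\frac2{\rho s},\qquad q(s)=\min_{\{i,j\}\ \mathrm{selectable}}\E\big[\chi_{ij}(1-e^{-sX_{ij}})\big].$$
We will use the inequalities
\begin{equation}\label{elem}
sb\leq1-(1-b)^s\leq b\qquad(0\leq b\leq1).
\end{equation}
With $b=(\lambda_i+\lambda_j)/2$ they give $as\leq q(s)\leq1$. For $y\in\R^k$ with nondecreasing rearrangement $y_{(1)},\ldots,y_{(k)}$, let
$$\Phi(y)=\sum_{i<j}A^{j-i}(y_{(j)}-y_{(i)})^s.$$
This function and the deterministic form of \eqref{twist} below are due to Chazelle \cite{C18}. We show that \eqref{twist} is needed only in expectation. We also obtain the factor $Aq(s)$ in the decrease, which is what makes the bound sharp for every law.

\begin{lemma}\label{L:step}
Let $W$ be the random matrix of one step of a free system with a given graph $H$, and let $y\in\R^I$. If $i_0$ and $j_0$ lie in the same component of $H$, then
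$$\Phi(y)-\E\Phi(Wy)\geq\tfrac12Aq(s)\,|y_{i_0}-y_{j_0}|^s.$$
\end{lemma}

\begin{proof}
Number the agents so that $y_1\leq\cdots\leq y_k$. Cut $\{1,\ldots,k\}$ between $i$ and $i+1$ whenever no edge joins $\{1,\ldots,i\}$ to its complement, and call the resulting intervals \emph{blocks}. Each component lies in a block. The entries of $Wy$ in a block $\{u,\ldots,v\}$ lie in $[y_u,y_v]$, so the nondecreasing rearrangement $z$ of $Wy$ is obtained by sorting each block. Put $w=\E z$. We claim that in each block
\begin{equation}\label{twist}
y_v-w_i\geq\rho(y_v-y_{i-1})\quad(u<i\leq v),\qquad w_i-y_u\geq\rho(y_{i+1}-y_u)\quad(u\leq i<v).
\end{equation}
Take an edge $\{i',i''\}$ with $u\leq i'<i\leq i''\leq v$. After the step, each of the agents $u,\ldots,i-1$ lies at least $(y_v-y_{i-1})/n$ below $y_v$, because of its self-weight. Agent $i''$ lies at least $W_{i''i'}(y_v-y_{i-1})$ below $y_v$. These are $i-u+1$ agents, so
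$$y_v-z_i\geq\min\{1/n,W_{i''i'}\}(y_v-y_{i-1})\geq\frac{\chi_{i''i'}\lambda_{i''}}n\,(y_v-y_{i-1}).$$
Taking expectations gives the first half of \eqref{twist}. The second follows by reflection.

Let $c<y_v$ and $b_j=\min\{1,(y_v-y_j)/(y_v-c)\}$, so that $b_v=0$. By \eqref{elem} and \eqref{twist},
$$1-\frac{(y_j-c)_+^s}{(y_v-c)^s}\leq b_j\quad(u\leq j\leq v),\qquad 1-\frac{(w_j-c)_+^s}{(y_v-c)^s}\geq s\rho\,b_{j-1}\quad(u<j\leq v).$$
Since $w_u\leq y_v$ and $s\rho A=2$, it follows that
\begin{equation}\label{onesided}
\sum_{j=u}^vA^j\big[(y_j-c)_+^s-(w_j-c)_+^s\big]\geq(y_v-c)^s\sum_{j=u}^{v-1}A^jb_j\geq0.
\end{equation}
For $c\geq y_v$ the left side is zero.

For blocks $K,K'$ and vectors $p,p'$, put $\Phi_{KK'}(p,p')=\sum_{i\in K,\,j\in K'}A^{j-i}(p'_j-p_i)_+^s$. If $p$ is nondecreasing, then $\Phi(p)=\sum_{K,K'}\Phi_{KK'}(p,p)$. Jensen's inequality, the reflection of \eqref{onesided}, and \eqref{onesided} itself give, in this order,
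$$\E\Phi_{KK'}(z,z)\leq\Phi_{KK'}(w,w)\leq\Phi_{KK'}(y,w)\leq\Phi_{KK'}(y,y).$$
Jensen's inequality applies because only terms with $i<j$ contribute, and $z_j-z_i\geq0$ in these.

It remains to estimate $\Delta=\Phi_{KK}(y,y)-\E\Phi_{KK}(z,z)$ for the block $K=\{u,\ldots,v\}$ containing $i_0$ and $j_0$. We may assume $l=y_v-y_u>0$. If $|K|=2$, then $K$ is an isolated edge of $H$, and its length is multiplied by $(\alpha_u+\alpha_v)/2$ when $\chi_{uv}=1$. Hence $\Delta\geq Aq(s)l^s$. If $|K|\geq3$, use \eqref{onesided} with $c=y_u$ and keep the term $j=u+1$ on the right. This gives $\Delta\geq Al^{s-1}(y_v-y_{u+1})$, and reflection gives $\Delta\geq Al^{s-1}(y_{v-1}-y_u)$. As $y_{u+1}\leq y_{v-1}$, the average of these two bounds is at least $Al^s/2$.
\end{proof}

\begin{lemma}\label{L:energy}
A free system with $k\geq2$ agents satisfies
$$\E\Big[\sum_{t\geq0}\ell(t)^s\Bigm|\F_0\Big]\leq\frac{k^2A^{k-2}}{q(s)}\,D(0)^s.$$
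Hence $V_k(u)\leq k^2A^{k-2}e^{su}/q(s)$. Under group interaction, for $u\geq1$,
\begin{equation}\label{Vk}
V_k(u)\leq2ek^2(2n/a)^{k-2}\,\frac{u^{k-1}}{m(u)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^d$, multiplied by the constant for which $\int|\langle\xi,v\rangle|^s\,d\gamma(\xi)=\norm v^s$ for all $v$. Put $\Psi(x)=\int\Phi((\langle\xi,x_i\rangle)_{i\in I})\,d\gamma(\xi)$. Then $0\leq\Psi(x(t))\leq\frac12k^2A^{k-1}D(t)^s$. Apply Lemma~\ref{L:step} to a pair that attains $\ell(t)$ and integrate over $\xi$:
$$\Psi(x(t))-\E[\Psi(x(t+1))\mid\F_t]\geq\tfrac12Aq(s)\ell(t)^s.$$
Summing over $t$ gives the first claim, and each active time contributes at least 1 to the sum of the $\ell(t)^s$. For \eqref{Vk}, take $s=1/u$. Since $1-e^{-b}\geq\frac12\min\{b,1\}$, we have $q(1/u)\geq m(u)/(2u)$.
\end{proof}

The remaining lemmas concern group interaction. We first cut time at the moments when two separated groups meet, in the spirit of the recursion in \cite{C11}.

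Suppose that a free system of $k\geq2$ agents has diameter $D>0$ at some time. Project onto the direction of a diameter and cut at the largest gap. This splits the agents into nonempty sets $J$ and $J'$, with $|J|\geq|J'|$, whose hulls are at distance at least $D/k$. The \emph{period} beginning at this time lasts up to and including the first \emph{crossing}, that is, the first step at which $H(t)$ has an edge between $J$ and $J'$. The next period then begins with a new split.

\begin{lemma}\label{L:periods}
Let $D(0)\leq e^u$ and $w\geq1$. The expected number of periods begun while $D(t)>e^{u-w}$ is at most $Cw$. The expected number of active times with $D(t)>e^{u-w}$ is at most $Cw(1+V_{k-1}(u))$.
\end{lemma}

\begin{proof}
Before the first crossing, $J$ and $J'$ are free systems and their hulls do not grow. So at the first crossing $\ell(t)\geq D/k\geq D(t)/k$. For any $v$, apply Lemma~\ref{L:energy} with $s=1$ from the first time at which $D(t)\leq e^v$. It bounds by a constant the expected number of times with $e^{v-1}<D(t)\leq e^v$ and $\ell(t)\geq D(t)/k$. Every period in question, except the last, contains such a time for one of $v=u,u-1,\ldots,u-\lfloor w\rfloor$. This proves the first claim. Given the past, a period contains at most $1+V_{|J|}(u)+V_{|J'|}(u)$ active times in expectation, which proves the second.
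\end{proof}

For $3\leq k\leq n$ define
$$r_k=\frac{\log k}{k-1}\quad\hbox{in case (i)},\qquad r_k=\E\log\frac2{1+\alpha_1}\quad\hbox{in cases (ii) and (iii)}$$
of Theorem~\ref{Thm:sharp}. The next proof shows that $\log D(t)$ falls on average by about $r_k$ or more whenever one agent is used to spread out a tight cluster of the other $k-1$.

\begin{lemma}\label{L:recupper}
In the cases of Theorem~\ref{Thm:sharp}, let $3\leq k\leq n$ and $j\geq1$. If $V_{k-1}(u)\leq(c+o(1))u^j$ and $V_{k-2}(u)=o(u^j)$ as $u\to\infty$, then
$$V_k(u)\leq\Big(\frac c{(j+1)r_k}+o(1)\Big)u^{j+1}.$$
\end{lemma}

\begin{proof}
Consider a free system of $k$ agents with $D(0)\leq e^u$. By monotone convergence, it suffices to count the active times before a fixed time $T$, with bounds independent of $T$. So we may assume that $H(t)$ is complete for $t\geq T$.

Fix a small $\eta>0$, and modify the periods in which $J'=\{b\}$ is a single agent. Suppose that at some time $t$ of such a period, no later than its first crossing, $D(t)>1$ and the diameter of $J$ is at most $\eta D(t)$. At the first such time the period enters a \emph{tight phase}. The phase, and with it the period, lasts up to and including the first step at which a neighbor $i$ of $b$ has $\lambda_i>0$. Each step with an edge at $b$ ends the phase with conditional probability at least $a$. Hence the phase ends almost surely, and the number of its steps with an edge at $b$ is dominated by a geometric variable of mean $1/a$.

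\emph{Times outside tight phases.} Every completed period still contains its first crossing. So, by the proof of Lemma~\ref{L:periods}, the expected number of periods begun while $D(t)>1$ is $O(u)$, and no time with $D(t)\leq1$ is active. A period with $|J|\leq k-2$ contains at most $1+2V_{k-2}(u)$ active times in expectation. Now take a period with $|J|=k-1$ and initial diameter $D$. At its active times outside the tight phase, $J$ has diameter above $\eta D(t)\geq\eta D/k$. Lemma~\ref{L:periods}, applied to $J$ with $w=\log(k/\eta)$, bounds their expected number by $C_\eta(1+V_{k-2}(u))$. In total, the expected number of active times outside tight phases is $o(u^{j+1})$ for fixed $\eta$.

\emph{Times in a tight phase.} Let the phase begin with $D(t)=e^v$, where $v>0$. Before its last step, an agent does not move at a step at which it is adjacent to $b$. So $J$ evolves as the free system given by the induced graphs. The conditional expected number of active times in the phase is therefore at most
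\begin{equation}\label{yield}
V_{k-1}(v)+1/a\leq(c+\eta)v^j+C_\eta.
\end{equation}

\emph{The cost of a tight phase.} At the start of the phase, move all agents of $J$ to the position of one of them, and apply the same matrices $W(t)$ to this comparison configuration. Each agent stays within $\eta e^v$ of its copy, and the copies of $J$ coincide until the last step is made. We show that the phase multiplies the diameter of the copies by at most $e^{-Z}$, where $Z\geq0$ and, given the past,
$$\E Z\geq r_k,\qquad\E Z^2\leq C.$$

In cases (ii) and (iii), the phase ends at the first step with an edge at $b$. Use the affine coordinate in which the copies of $J$ are at 0 and the copy of $b$ is at 1. After that step, the former lie in $[0,1/2]$ and the latter in $[0,1-\lambda_b/2]$. So we can take $Z=-\log(1-\lambda_b/2)\leq\log2$, which has mean $r_k$.

In case (i), let $d_t\leq k-1$ be the degree of $b$ at a step $t$ of the phase. With probability $1/n$, agent $b$ is chosen and the diameter of the copies is divided by $d_t+1$. With probability $d_t/n$, the phase ends. Let $Z$ be the sum of $\log(d_t+1)$ over the steps at which $b$ is chosen. The geometric domination bounds $\E Z^2$. By concavity $\log(d_t+1)\geq r_kd_t$, so, summing over the steps of the phase,
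$$\E Z=\E\sum_t\frac{\log(d_t+1)}n\geq r_k\,\E\sum_t\frac{d_t}n=r_k.$$

In all cases the phase lowers the true $\log D(t)$ by at least $Z'=(-\log(e^{-Z}+2\eta))_+$, and $Z'\leq M:=\log(1/\eta)$. We have $Z-Z'\leq\min\{Z,2\eta e^Z\}$. The bound on $\E Z^2$ therefore gives $\E Z'\geq r(\eta)$, given the past, for constants $r(\eta)$ that tend to $r_k$ as $\eta\to0$.

\emph{Summation.} Let $v_i$ and $Z_i'$ belong to the $i$th tight phase. The intervals $(v_i-Z'_i,v_i]$ are disjoint subsets of $(-M,u]$ of length at most $M$. Hence
$$r(\eta)\,\E\sum_iv_i^j\leq\E\sum_iZ'_iv_i^j\leq\int_{-M}^u(v+M)^j\,dv=\frac{(u+M)^{j+1}}{j+1}.$$
There are $O(u)$ phases in expectation. With \eqref{yield} we obtain
$$\limsup_{u\to\infty}\frac{V_k(u)}{u^{j+1}}\leq\frac{c+\eta}{(j+1)r(\eta)}.$$
Let $\eta\to0$.
\end{proof}

We turn to the lower bounds, for free systems with real opinions. As in Chazelle's construction \cite{C11,C18}, one agent repeatedly disturbs the others, which then settle recursively. Here the weights are dictated by \eqref{model}, so they must be controlled through the degrees. Stars were used to slow down random walks and averaging in \cite{AKL,OT}.

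\begin{definition}
The \emph{gap} of agents $1,\ldots,k$ is the distance from $x_k$ to the convex hull of $x_1,\ldots,x_{k-1}$. A \emph{$2$-run} uses the single edge $\{1,2\}$ as long as the gap exceeds 1. For $k\geq3$, a \emph{$k$-run} begins with a $(k-1)$-run and then performs \emph{rounds} as long as the gap of $1,\ldots,k$ exceeds 1. A round is one \emph{contact step} followed by a $(k-1)$-run.

The graph of a contact step is the star on $1,\ldots,k$ with center $k-1$, with one exception. In the asynchronous model, let $g_0$ be the gap at the start of the $k$-run. From the first round that starts with gap below $g_0/\log(e+g_0)$ onward, the contact graph is the complete graph on $1,\ldots,k$. If one of $1,\ldots,k-1$ is chosen in such a step, it exchanges names with agent $k-1$. By symmetry, this does not affect the law of later steps.
\end{definition}

Every step of a run is active, so runs have finite expected length by Lemma~\ref{L:energy}. By induction, a $k$-run ends with $x_1,\ldots,x_k$ in an interval of length $k-1$. Call the start of a $k$-run \emph{proper} if $x_1,\ldots,x_{k-1}$ lie in an interval of length $n$. Let $R_k(u)$ be the infimum of the expected length of a $k$-run over all proper starts with gap at least $e^u$.

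Consider a round that starts with a large gap $g$. By reflection, we may assume $x_k=h+g$, where $h=\max_{i<k}x_i$; the agents $i<k$ lie in $[h-n,h]$. After the contact step and any renaming, agents $1,\ldots,k-2$ still lie in $[h-n,h]$, and
\begin{equation}\label{kick}
h-n+\lambda_{k-1}g/k\leq x_{k-1}\leq h+\lambda_{k-1}g/k.
\end{equation}
So the $(k-1)$-run of this round has a proper start with gap at least $\lambda_{k-1}g/k-n$. Let $h'$ and $g'$ be the values of $h$ and $x_k-h$ at the end of the round, and put $\zeta=(h'-h)_+/g$. Then $0\leq\zeta\leq\lambda_{k-1}/k$, and
\begin{equation}\label{newgap}
g'+n\geq\begin{cases}(1-\lambda_k/2-\zeta)g&\hbox{for the star},\\ g/k&\hbox{for the complete graph, if $k$ is chosen},\\ (1-\zeta)g&\hbox{for the complete graph, otherwise}.\end{cases}
\end{equation}
In particular, for large $g$, agent $k$ stays above the others and $g'\geq g/(4k)$.

\begin{lemma}\label{L:order}
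Let $m_{12}(u)=\E\min\{X_{12},u\}$. Then $R_2(u)\geq u/m_{12}(u)$ for $u>0$. There is $c>0$ such that $R_k(u)\geq cu^{k-1}/m_{12}(u)$ for $2\leq k\leq n$ and all large $u$.
\end{lemma}

\begin{proof}
Each step of a 2-run lowers the logarithm of the gap by an independent copy of $X_{12}$. These copies sum to at least $u$ over the run, and they still do after each is truncated at $u$. Wald's identity gives the first claim.

Let $k\geq3$ and let $u$ be large. The initial $(k-1)$-run does not reduce the gap. So the first $\lfloor u/(2\log(4k))\rfloor$ rounds all take place and start with gap at least $e^{u/2}$. Since $\E\lambda_{k-1}\geq a$, each contact step has $\lambda_{k-1}\geq a/2$ with conditional probability at least $a/2$. By \eqref{kick}, the following $(k-1)$-run then starts with gap at least $e^{u/4}$. Thus
$$R_k(u)\geq\frac a2\Big\lfloor\frac u{2\log(4k)}\Big\rfloor R_{k-1}(u/4).$$
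The claim follows by induction, because $m_{12}$ is nondecreasing.
\end{proof}

For the leading coefficient we need to know that a disturbed cluster settles very near its old position. Put $\theta_k=2^{k-1}/k!$, so that $\theta_2=1$ and $\theta_k=2\theta_{k-1}/k$.

\begin{lemma}\label{L:drift}
In the cases of Theorem~\ref{Thm:sharp}, let a $k$-run start with $x_1,\ldots,x_{k-1}\in[h_0-n,h_0]$ and $x_k\leq h_0+g_0$, where $g_0\geq0$. Let $\bar x$ be the largest of $x_1,\ldots,x_k$ at its end. For each $\eta>0$ there is $C_\eta$ such that
$$\E(\bar x-h_0)_+\leq(\theta_k+\eta)g_0+C_\eta.$$
\end{lemma}

\begin{proof}
The largest opinion never increases. This settles the case $k=2$, and also all starts with $x_k-h_0$ below a given constant. Let $k\geq3$ and argue by induction. After changing $C_\eta$, we may assume that $h_0=\max_{i<k}x_i$, that $x_k=h_0+g_0$, and that $g_0$ is large.

Consider the rounds before the first one that would start with gap below $g_0/\log(e+g_0)$. All of them use the star. In the present cases $\E\lambda_i=a$ for every $i$. By \eqref{kick} and the induction hypothesis, a round with gap $g$ satisfies
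$$\E(h'-h)_+\leq(\theta_{k-1}+o(1))\,ag/k,$$
given the past, uniformly as $g_0\to\infty$. In the same round $x_k$ decreases by at least $\lambda_kg/2$, which has mean $ag/2$. So the expected increase of $h$ is at most $\theta_k+o(1)$ times the expected decrease of $x_k$. The total decrease of $x_k$ is at most $g_0+n$. Hence the expected total increase of $h$ over these rounds is at most $(\theta_k+o(1))g_0$. After them, the largest opinion exceeds $h$ by at most $g_0/\log(e+g_0)=o(g_0)$, and it does not increase later.
\end{proof}

\begin{lemma}\label{L:reclower}
In the cases of Theorem~\ref{Thm:sharp}, let $3\leq k\leq n$, $j\geq0$ and $c>0$. If $R_{k-1}(u)\geq(c-o(1))u^j$ as $u\to\infty$, then
$$R_k(u)\geq\Big(\frac c{(j+1)r_k(1+4\theta_{k-1})}-o(1)\Big)u^{j+1}.$$
\end{lemma}

\begin{proof}
In case (i) we count only the rounds that use the complete graph, and put $p=(k-1)/n$. In the other cases we count all rounds, and put $p=1$. If the run starts with gap $e^{u_0}\geq e^u$, then the first counted round starts with gap at least $e^{(1-o(1))u_0}$, because $g'\geq g/(4k)$.

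Consider a counted round with gap $g=e^v$. In what follows, expectations are conditional on the past and errors are uniform as $v\to\infty$. With probability $p$ we have $\lambda_{k-1}>0$ after any renaming, so with probability $p-o(1)$ we have $\lambda_{k-1}\geq1/v$. By \eqref{kick} and the hypothesis, the expected length of the round is at least $(pc-o(1))v^j$.

Put $Y=(\log(g/g'))_+$. We claim that
\begin{equation}\label{loss}
\E Y\leq p\,r_k(1+4\theta_{k-1})+o(1).
\end{equation}
In cases (ii) and (iii), note that $1-\lambda_k/2-\zeta\geq(1-\lambda_k/2)(1-2\zeta)$ and $\zeta\leq1/3$. So \eqref{newgap} gives $Y\leq-\log(1-\lambda_k/2)+6\zeta+o(1)$. By \eqref{kick} and Lemma~\ref{L:drift}, $\E\zeta\leq a\theta_{k-1}/k+o(1)$. Since $a\leq2r_k$ and $k\geq3$, \eqref{loss} follows.

In case (i), agent $k$ is chosen with probability $1/n$, and then $Y\leq\log k+o(1)$. Otherwise $Y\leq2\zeta+o(1)$. Lemma~\ref{L:drift} gives $\E\zeta\leq p\,\theta_{k-1}/k+o(1)$. Therefore $\E Y\leq(\log k+2\theta_{k-1})/n+o(1)$. This implies \eqref{loss}, because $p\,r_k=(\log k)/n$ and $\log k\geq1$.

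Given a small $\eta>0$, there is thus $v_*>\log(4k)$ such that each counted round with $v\geq v_*$ has expected length at least
$$\Big(\frac c{r_k(1+4\theta_{k-1})}-\eta\Big)\E[Yv^j].$$
Sum over the counted rounds until the gap at the end of a round first falls below $e^{v_*}$. The intervals $[v-Y,v]$ of these rounds cover $[v_*,(1-o(1))u_0]$. Hence, on every sample path,
$$\sum Yv^j\geq\int_{v_*}^{(1-o(1))u_0}v^j\,dv=(1-o(1))\frac{u_0^{j+1}}{j+1}.$$
Take expectations and let $\eta\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:upper}]
Put $\Lambda=\log(n\epsilon/\delta)$ and $s=(n-1)/(n-1+\Lambda)$. Then $e^{s\Lambda}\leq e^{n-1}$ and $q(s)\geq as=2n/A$. By Lemmas \ref{L:reduce} and \ref{L:energy},
$$\E[\nu_\delta\mid\F_0]\leq\frac n2(eA)^{n-1}=\frac n2\Big(\frac n{n-1}\Big)^{n-1}\Big(\frac{2e(n-1+\Lambda)}a\Big)^{n-1}\leq B.$$
The same bound holds after any stopping time. By Markov's inequality, each further $\lceil2B\rceil$ times are counted by $\nu_\delta$ with conditional probability at most $1/2$. This gives the tail bound.
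\end{proof}

We now justify the remark after Theorem~\ref{Thm:upper}. Under pair interaction, assume only that each selected pair has a member with stubbornness below 1. There are a matching $S$ and $\eta>0$ such that, with positive probability, $U_t=S$ and every pair in $S$ has a member with $\lambda_i(t)\geq\eta$. Arbitrarily long stretches of such steps occur almost surely. Within a stretch, the distance of a pair in $S$ changes only when the pair is in the profile. It is then at most $\epsilon$ and is multiplied by at most $1-\eta/2$. So a stretch contains boundedly many times with a component that is not $\delta$-trivial, and $\tau_\delta<\infty$ almost surely.

\begin{proof}[\bf Proof of Theorem~\ref{Thm:order}]
The upper bound follows from Lemma~\ref{L:reduce} and \eqref{Vk}, since $m(L+\log n)\geq m(L)$. For the lower bound, scale so that $\delta=1$ and $\epsilon=e^L$. Place the opinions at $0,\ldots,0,\epsilon$ on a line, and let the social graphs be those of an $n$-run. The opinion graph is always complete, so the model is a free system. Every step of the run is active, and hence
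\begin{equation}\label{taulower}
\tau^*_\delta\geq R_n(L).
\end{equation}
Number the agents so that $m_{12}(L)=m(L)$ and apply Lemma~\ref{L:order}. There are finitely many numberings, so the constants can be chosen independently of this choice.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:sharp}]
By Lemma~\ref{L:reduce} and \eqref{taulower},
$$R_n(L)\leq\tau_\delta^*\leq\nu^*_\delta\leq V_n(L+\log n).$$
We also note that
\begin{equation}\label{product}
\prod_{k\geq3}(1+4\theta_{k-1})\leq\exp\Big(4\sum_{k\geq2}\frac{2^{k-1}}{k!}\Big)=e^{2(e^2-3)}<e^9.
\end{equation}

\noindent\emph{Cases (i) and (iii).} Number the agents so that $\E X_{12}=m(\infty)$. By Lemma~\ref{L:order}, $R_2(u)\geq u/m(\infty)$. In a free system on two agents $i$ and $j$, each active step lowers the logarithm of their distance by an independent copy of $X_{ij}$. The elementary renewal theorem therefore gives $V_2(u)\leq(1+o(1))u/m(\infty)$. Apply Lemmas \ref{L:recupper} and \ref{L:reclower} for $k=3,\ldots,n$ with $j=k-2$. The hypothesis on $V_{k-2}$ holds by $V_1=0$ and \eqref{Vk}. With \eqref{product}, we get
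$$(e^{-9}-o(1))\kappa u^{n-1}\leq R_n(u),\qquad V_n(u)\leq(1+o(1))\kappa u^{n-1},$$
where
$$\kappa=\frac1{m(\infty)}\prod_{k=3}^n\frac1{(k-1)r_k}.$$
In case (iii), $r_k=r$. In case (i), $m(\infty)=(2\log2)/n$ and $(k-1)r_k=\log k$. In both cases $\kappa L^{n-1}=f(L)$.

\noindent\emph{Case (ii).} Two agents joined by an isolated edge merge in one step, so $V_2(u)=R_2(u)=1$ for $u>0$. This settles $n=2$. For $n\geq3$, apply Lemma~\ref{L:reclower} for $k=3,\ldots,n$ with $j=k-3$ and $r_k=\log2$. With \eqref{product}, this gives $R_n(L)\geq(e^{-9}-o(1))f(L)$.

In the synchronous model $V_3$ does not depend on $n$. So \eqref{Vk}, with $n=k=3$, $a=1$ and $m(u)=u$, gives $V_3(u)\leq108e\,u<300u$ for $u\geq1$. Lemma~\ref{L:recupper}, for $k=4,\ldots,n$ with $j=k-3$, now yields
$$V_n(u)\leq\frac{(300+o(1))\,u^{n-2}}{(n-2)!\,(\log2)^{n-3}}\leq(300+o(1))f(u).\qedhere$$
\end{proof}

\end{document}
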